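\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}

\begin{document}

\title{The most Gaussian projections of the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A uniform random point of the regular simplex with $n$ vertices is a basic
example of a finite exchangeable sequence. We determine how close its
normalized projections of fixed rank $k$ can be to a standard Gaussian vector
when the subspace is chosen optimally. As $n\to\infty$, the smallest total
variation distance is $\exp(-\Theta(n^{1/3}\log n))$ for $k\le3$, is of order
$n^{-4}$ for $k=4$, and is asymptotic to an explicit multiple of $n^{-1}$ for
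$k\ge5$. For large $n$, the highest degree up to which all moments can be
exactly Gaussian is of order $n^{1/3}$ in the first case, seven in the second,
and three in the third.
\end{abstract}
\maketitle

\section{Introduction}

If $X\in\R^n$ has independent, identically distributed, standardized
components with four moments, the Berry--Esseen theorem places its projection
on the main diagonal within $O(n^{-1/2})$ of the Gaussian law in Kolmogorov
distance. Other directions can do better: Klartag and Sodin \cite{KS} showed
that for most unit vectors $\theta$, the error for $\inprod{\theta}{X}$ is
$O(n^{-1})$. Here independence sets a limit, since
$$\big|\E\inprod{\theta}{X}^4-3\big|=\big|\E X_1^4-3\big|\,\|\theta\|_4^4
\ge\frac{|\E X_1^4-3|}{n}$$
in every direction.

Meckes \cite{M} bounded the error in the Gaussian approximation of rank $k$
projections, both for independent components and for finite exchangeable
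sequences. In the exchangeable case the directions are orthogonal to
$(1,\ldots,1)$, and her bound is a sum of two kinds of terms. Some involve the
$\ell_3$ and $\ell_4$ norms of the directions, and the others measure the
dependence among the components. This suggests asking whether the directions
can be chosen so that the two sources of error cancel, and how far the
cancellation can be carried. This paper answers the question for the uniform
distribution on the simplex, in every fixed rank.

Let $D$ be uniform on $\{x\in[0,1]^n:\sum_rx_r=1\}$, and from now on let
$$X_r=\sqrt{n(n+1)}\,\Big(D_r-\frac1n\Big),\qquad 1\le r\le n.$$
Then $X$ is exchangeable, and has identity covariance in the hyperplane
orthogonal to $(1,\ldots,1)$. Call the vectors
$\theta_i=(\theta_i^1,\ldots,\theta_i^n)$, $1\le i\le k$, \emph{admissible} if
they are orthonormal and lie in this hyperplane. Define $S_n\in\R^k$ by
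$S_n^i=\inprod{\theta_i}{X}$, let $Z$ be standard Gaussian in $\R^k$, and put
$$\delta_k(n)=\inf d_{TV}(S_n,Z).$$
The infimum is over admissible vectors, and $d_{TV}$ is half the $L_1$ distance
between densities. Let $M_k(n)$ be the largest $m$ for which some admissible
choice gives $\E P(S_n)=\E P(Z)$ for all polynomials $P$ of degree at most $m$.

\begin{thm}\label{low}
There are absolute constants $c,C>0$ such that, for $k\in\{1,2,3\}$ and all
sufficiently large $n$,
$$\exp\big(-Cn^{1/3}\log n\big)\le\delta_k(n)\le\exp\big(-cn^{1/3}\log n\big)$$
and $cn^{1/3}\le M_k(n)\le Cn^{1/3}$.
\end{thm}

The first cancellation can be seen in the fourth moment. For an admissible
$\theta$, formula \eqref{mom} below gives
\begin{equation}\label{kurt}
\E\inprod{\theta}{X}^4-3=\frac{6n(n+1)}{(n+2)(n+3)}
\left(\|\theta\|_4^4-\frac{2n+3}{n(n+1)}\right).
\end{equation}
The corners of the hypercube, one of the examples in \cite{M}, have
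$\|\theta\|_4^4=1/n$. Random directions, the other example there, have
$\|\theta\|_4^4\approx3/n$. The value which makes \eqref{kurt} vanish lies
about halfway between. The vectors constructed for Theorem \ref{low} have
components which, after scaling, approximately follow the semicircle law.

Projections of the simplex in particular directions were shown to be
asymptotically Gaussian by Brehm and Voigt \cite{BV}. Meckes and Meckes
\cite[Corollary 6]{MM} gave a bound for every direction, of order $n^{-1/4}$ at
best. For dependent components and random directions, Bobkov, Chistyakov and
G\"otze \cite{BCG} obtained the rate $(\log n)/n$ under symmetry and a second
order correlation condition; see Hu \cite{Hu} for the optimal averaged rate for
log-concave measures. By \eqref{kurt} and Lemma \ref{tvmom} below, a typical
direction for the simplex cannot improve on the order $n^{-1}$. We know of no
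earlier result which improves on it for specially chosen directions. Since the
density of $\inprod{\theta}{X}$ is a B-spline with $n$ knots \cite{CS}, the
case $k=1$ of Theorem \ref{low} also determines how well a single standardized
B-spline with free knots can approximate the Gaussian density in $L_1$.

\medskip

In rank four, the cancellation stops after finitely many steps.

\begin{thm}\label{four}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,
$$cn^{-4}\le\delta_4(n)\le Cn^{-4}\qquad\text{and}\qquad M_4(n)=7.$$
\end{thm}

In higher rank the fourth moments can no longer be matched, and the optimal
error can be found asymptotically.

\begin{thm}\label{high}
For each fixed $k\ge5$,
$$\lim_{n\to\infty}n\,\delta_k(n)=\frac{k-4}{8(k+2)}\,
\E\Big||Z|^4-2(k+2)|Z|^2+k(k+2)\Big|,$$
and $M_k(n)=3$ for all sufficiently large $n$.
\end{thm}

The proofs regard the $k\times n$ matrix $(\theta_i^r)$ as a configuration of
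$n$ points in $\R^k$. The moments of $S_n$ are related to those of the
configuration by the Markov--Krein correspondence \cite{CR,Ke}. Under this
correspondence the Gaussian is known to be paired with the orthogonality measure
of the associated Hermite polynomials \cite{AW,Ke}, which is nearly semicircular
for large $n$. One therefore needs an equal-weight cubature formula having these
nearly semicircular moments in every direction.

The semicircle law is the one-dimensional marginal of the uniform measure on
$\Sp^3$. For $k\le3$, we project a perturbed spherical design from $\Sp^3$,
using the theorem of Bondarenko, Radchenko and Viazovska \cite{BRV} in the
weighted form due to Dai and Feng \cite{DF}. These are existence theorems, so the
resulting directions are not explicit. The exponent $1/3$ is the one found by
Kuijlaars \cite{Ku} for equal-weight quadrature with the semicircle weight
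itself, and our lower bound adapts the method of Bernstein used there. For
$k=4$, nearly all the points must lie close to a sphere, but the sixth moments
force a few of them well inside it. The eighth moments then fail because any one
of these few points carries too much weight.

\section{Proofs}

Throughout, $k$ is fixed and $n$ is sufficiently large. The constants $c,C>0$
may depend on $k$ and on any degree which is declared to be fixed. The uniform
probability measure on a sphere is denoted $\sigma$, the density of $Z$ is
$\varphi$, and $(n)_j=n(n+1)\cdots(n+j-1)$. We first reduce the theorems to
statements about cubature.

Define the \emph{nodes} of an admissible system by
$$x_r=\frac{\sqrt{n+1}}{2}\,(\theta_1^r,\ldots,\theta_k^r)\in\R^k,
\qquad\text{so that}\qquad S_n=2\sqrt n\sum_rD_rx_r.$$
For a unit vector $\omega\in\R^k$, write
$$Y=\inprod{\omega}{S_n},\qquad b_r=\frac{2}{\sqrt n}\inprod{\omega}{x_r},
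\qquad p_j=\sum_rb_r^j.$$
Then $Y=n\sum_rb_rD_r$, $p_1=0$ and $p_2=1+\frac1n$. All estimates below are
uniform in $\omega$. If $\Gamma$ is an independent Gamma$(n)$ variable, the
components of $\Gamma D$ are independent standard exponentials. Computing
$\E(\Gamma Y)^j$ in two ways gives
\begin{equation}\label{mom}
\E Y^j=\frac{j!\,n^j}{(n)_j}\,h_j,\qquad\text{where}\qquad
\sum_{j\ge0}h_jt^j=\prod_r\frac1{1-tb_r}=\exp\sum_{j\ge1}\frac{p_jt^j}{j}.
\end{equation}

To find the values of $p_j$ which give Gaussian moments, define
$\mu_0=1,\mu_1,\mu_2,\ldots$ by the identity of formal power series
$$F_n(t):=\sum_{j\ge0}\frac{(n)_j}{j!}\,\E Z_1^j\,t^j
=\exp\Big(n\sum_{j\ge1}\frac{\mu_jt^j}{j}\Big).$$
The desired values of $h_j$ and $p_j$ are then
$h_j^*=\frac{(n)_j}{j!n^j}\E Z_1^j$ and $p_j^*=n^{1-j}\mu_j$. Comparing
coefficients shows that
$$tF_n'+nF_n=nF_{n+1},\qquad tF_n'=n(n+1)t^2F_{n+2}.$$
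Hence $G_n:=\sum_j\mu_jt^j$ equals $F_{n+1}/F_n$, and
\begin{equation}\label{G}
G_n=\frac1{1-(n+1)t^2G_{n+1}},\qquad G_n=1+t^2\big(tG_n'+G_n+nG_n^2\big).
\end{equation}
The odd $\mu_j$ vanish, and the second equation gives
\begin{equation}\label{mu}
\mu_2=n+1,\quad\mu_4=2n^2+5n+3,\quad\mu_6=5n^3+22n^2+O(n),\quad
\mu_8=14n^4+93n^3+O(n^2).
\end{equation}

Let $\ell$ be the linear functional on polynomials in one variable with
$\ell(x^j)=\mu_j/(4n)^{j/2}$. The first equation of \eqref{G} expands $G_n$ as a
Stieltjes continued fraction with coefficients $n+1,n+2,\ldots$. Thus $\ell$ is
positive definite, and its orthonormal polynomials satisfy
\begin{equation}\label{rec}
2x\pi_j=\beta_{j+1}\pi_{j+1}+\beta_j\pi_{j-1},\qquad
\beta_j=\sqrt{1+j/n},\quad\pi_0=1,\quad\pi_{-1}=0.
\end{equation}
These are the associated Hermite polynomials of \cite{AW}, rescaled.

Let $L$ be the rotation invariant linear functional on polynomials on $\R^k$
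such that $L(\inprod{\omega}{\cdot}^j)=\ell(x^j)$ for unit vectors $\omega$.
Explicitly, on homogeneous polynomials of degree $j$ it is zero for odd $j$, and
is $P\mapsto\ell(x^j)\int P\,d\sigma/\int y_1^j\,d\sigma$ for even $j$. Define
the cubature error
$$\Err(P)=\sum_{r=1}^nP(x_r)-nL(P).$$
Then
\begin{equation}\label{err}
p_j-p_j^*=\Big(\frac2{\sqrt n}\Big)^j\Err\big(\inprod{\omega}{\cdot}^j\big).
\end{equation}
A list of $n$ points in $\R^k$ is the list of nodes of an admissible system
exactly when $\Err$ vanishes on polynomials of degree at most two. Since powers
of linear forms span the polynomials, $S_n$ has Gaussian moments up to degree
$m$ exactly when $\Err$ vanishes up to degree $m$. The first lemma makes this
quantitative.

\begin{lemma}\label{newton}
For $m\le n$, let $A_m=\max_{1\le j\le m}|\E Y^j-\E Z_1^j|$ and
$B_m=\max_{1\le j\le m}|p_j-p_j^*|$. Then
$$12^{-m}B_m\le A_m\le4^mm!\,B_m.$$
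If $2m\le n$, then also $A_m^2\le4(2m+1)!\,d_{TV}(S_n,Z)$.
\end{lemma}

\begin{proof}
For $1\le j\le n$ we have $|p_j|\le p_2^{j/2}\le2$. Comparison of \eqref{mom}
with $(1-t)^{-2}$ gives $|h_j|\le j+1$, and so $|\E Y^j|\le(j+1)!$. The last
assertion follows from the Cauchy--Schwarz inequality with respect to the
absolute difference of the densities of $Y$ and $Z_1$.

Next, $0\le h_j^*\le2^j$ for $j\le n$, and Newton's identities give
$$j(h_j-h_j^*)=\sum_{i=1}^j\Big[(p_i-p_i^*)h_{j-i}^*+p_i(h_{j-i}-h_{j-i}^*)\Big].$$
Induction on $j\le m$ yields $|h_j-h_j^*|\le4^jB_m$ and
$|p_j-p_j^*|\le6^j\max_{i\le m}|h_i-h_i^*|$. Finally, the factor $j!n^j/(n)_j$
in \eqref{mom} lies between $2^{-j}$ and $j!$.
\end{proof}

Sharp comparisons between moments and total variation require a complex
estimate. Let $H_j$ be the monic Hermite polynomials for the standard Gaussian,
and let
$$g(\zeta)=e^{-\zeta^2/2}\,\E e^{\zeta Y}=\sum_{j\ge0}\frac{\E H_j(Y)}{j!}\zeta^j.$$
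Write $g_m$ for the Taylor polynomial of $g$ of degree $m$.

\begin{lemma}\label{disc}
Suppose that $\tau>0$, $|p_3|\le\tau^3$ and $p_4\le\tau^4$. There is an absolute
constant $C$ such that, for all $j,m\ge0$ and all complex $\zeta$ with
$|\zeta|\le1/(4\tau)$,
$$\frac{|\E H_j(Y)|}{j!}\le C(2\tau)^j,\qquad
|g(\zeta)-g_m(\zeta)|\le C(2\tau|\zeta|)^{m+1}.$$
\end{lemma}

\begin{proof}
By Cauchy's estimates, it suffices to bound $g$ by an absolute constant for
$|\zeta|\le1/(2\tau)$. Expanding in powers of $1/z$ and using \eqref{mom} shows
that
\begin{equation}\label{contour}
\E e^{\zeta Y}=\frac{(n-1)!}{n^{n-1}}\,\frac1{2\pi i}\oint
e^{nz}\prod_r\frac1{z-\zeta b_r}\,dz,
\end{equation}
where the contour surrounds all the poles. Since $|\zeta b_r|\le\frac12$, we may
take $z=e^{i\psi}$ with $|\psi|\le\pi$. Also $\tau^4\ge p_2^2/n\ge1/n$, so that
$|\zeta|^2\le\sqrt n$. Therefore
$$-\sum_r\log\Big(1-\frac{\zeta b_r}{z}\Big)
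=\frac{p_2\zeta^2}{2z^2}+\frac{p_3\zeta^3}{3z^3}+O(p_4|\zeta|^4)
=\frac{\zeta^2}2+O\big(1+\sqrt n\,|\psi|\big).$$
By Stirling's formula,
$$|g(\zeta)|\le C\sqrt n\int_{-\pi}^{\pi}
e^{-n(1-\cos\psi)+C\sqrt n|\psi|}\,d\psi\le C.$$
\end{proof}

\begin{lemma}\label{tvmom}
For fixed $m$ and every admissible system,
$A_m+B_m\le C\big(d_{TV}(S_n,Z)+n^{-5}\big)$.
\end{lemma}

\begin{proof}
Let $d=d_{TV}(S_n,Z)$. We may assume $m\ge39$, and by Lemma \ref{newton} it is
enough to bound $A_m$. That lemma gives $|p_3|\le C\sqrt d$ and
$p_4\le C(\sqrt d+1/n)$, so Lemma \ref{disc} applies with
$\tau=C(d+1/n)^{1/8}$. If $\tau>\frac14$, then $d\ge c$ and the bound
$A_m\le C\sqrt d$ suffices. Otherwise, for real $t\in[-1,1]$,
$$|g_m(it)-1|\le|g(it)-1|+C\tau^{40}\le2\sqrt e\,d+C\tau^{40}\le C(d+n^{-5}).$$
All norms on polynomials of degree at most $m$ are equivalent, so
$|\E H_j(Y)|\le C(d+n^{-5})$ for $1\le j\le m$. It remains to note that
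$y^j-\E Z_1^j$ is a linear combination of $H_1(y),\ldots,H_j(y)$.
\end{proof}

For the converse direction, let $f$ be the density of $S_n$. For a multi-index
$\alpha$ put $H_\alpha(y)=\prod_iH_{\alpha_i}(y_i)$, and let
$$f_m=\varphi\sum_{|\alpha|\le m}\frac{\E H_\alpha(S_n)}{\alpha!}H_\alpha.$$

\begin{lemma}\label{momtv}
Suppose that $|x_r|^2\le k$ for all $r$ and that all third moments of $S_n$
vanish.
\begin{enumerate}
\item If $1\le m\le n^{1/3}$ and $S_n$ has Gaussian moments up to degree $m$,
then
$$\|f-\varphi\|_1\le Cn^{k/2}(Cn^{-1/12})^m+Ce^{-c\sqrt n},$$
with constants depending only on $k$.
\item If $m\ge1$ is fixed, then $|\E H_\alpha(S_n)|\le Cn^{-|\alpha|/4}$ for
$|\alpha|\le m$, and $\|f-f_m\|_1\le Cn^{k/2-m/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $|b_r|\le2\sqrt{k/n}$, $p_3=0$ and $p_4\le8k/n$, so Lemma \ref{disc}
applies with $\tau=(8k/n)^{1/4}$. The bound on $\E H_\alpha(S_n)$ follows, since
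$$\frac{\E H_j(Y)}{j!}=\sum_{|\alpha|=j}\frac{\E H_\alpha(S_n)}{\alpha!}\omega^\alpha.$$
At $\xi=t\omega$, the Fourier transforms of $f$ and $f_m$ are $e^{-t^2/2}g(it)$
and $e^{-t^2/2}g_m(it)$. Using $t^me^{-t^2/4}\le(2m)^{m/2}$, we get
\begin{equation}\label{inner}
\int_{|\xi|\le1/(4\tau)}|\hat f-\hat f_m|\,d\xi\le C\big(C\sqrt m\,n^{-1/4}\big)^m.
\end{equation}

For larger $\xi$, note that $\sum b_r=0$ and
$\sum|b_r|\ge p_2/\max|b_r|\ge c\sqrt n$. There is thus a $\gamma=\gamma(k)>0$
such that at least $\gamma n$ of the $b_r$ exceed $\gamma/\sqrt n$, and at least
$\gamma n$ are less than $-\gamma/\sqrt n$. Take $\zeta=it$ in \eqref{contour}
and deform the contour to the line $z=1+iy$. For every $y$, at least $\gamma n$
of the factors have $|y-tb_r|\ge|y|+\gamma|t|/\sqrt n$, and all of them have
$|z-itb_r|\ge1$. Hence
$$|\hat f(t\omega)|\le C\sqrt n\int_\R
\Big(1+y^2+\frac{\gamma^2t^2}n\Big)^{-\gamma n/2}dy
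\le C\Big(1+\frac{\gamma^2t^2}n\Big)^{(1-\gamma n)/2}.$$
The integral of $|\hat f|$ over $|\xi|>1/(4\tau)$ is therefore at most
$Ce^{-c\sqrt n}$.

In case (1) we have $f_m=\varphi$. In case (2), $f_m/\varphi$ is a polynomial of
fixed degree with bounded coefficients. In both cases the integral of
$|\hat f_m|$ over $|\xi|>1/(4\tau)$, and the integral of $|f_m|$ outside the
ball of radius $2\sqrt{kn}$, are at most $Ce^{-c\sqrt n}$. This ball supports
$f$ and has volume $Cn^{k/2}$. By Fourier inversion,
$$\|f-f_m\|_1\le Cn^{k/2}\|\hat f-\hat f_m\|_1+Ce^{-c\sqrt n},$$
and both statements follow from \eqref{inner}.
\end{proof}

\medskip

The nodes will be supplied by the following special case of
\cite[Theorem 1.1]{DF}. The constant there depends only on the dimension and the
doubling constant of the weight, and the latter is uniformly bounded for the
weights below. The case $W=1$ is the theorem of \cite{BRV}.

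\begin{thm}[Dai--Feng]\label{design}
For each $d\ge2$ there is a constant $K_d$ with the following property. Let
$W:\Sp^d\to[\frac12,\frac32]$ be measurable with $\int W\,d\sigma=1$. For all
integers $m\ge1$ and $N\ge K_dm^d$, there are points $y_1,\ldots,y_N\in\Sp^d$
such that
$$\frac1N\sum_{r=1}^NP(y_r)=\int PW\,d\sigma$$
for every polynomial $P$ of degree at most $m$.
\end{thm}

To apply it in rank three, we need to compare $\ell$ with the semicircle
functional
$$\ell_\infty(q)=\frac2\pi\int_{-1}^1q(x)\sqrt{1-x^2}\,dx$$
on polynomials of growing degree. Let $\|q\|=\max_{[-1,1]}|q|$. The proof of the
next lemma is a loop equation argument of the kind used in random matrix theory
\cite{J}.

\begin{lemma}\label{loop}
If $q$ is a real polynomial of degree at most $m$ and $3m^3\le n$, then
$|\ell(q)-\ell_\infty(q)|\le\frac2n\|q\|$.
\end{lemma}

\begin{proof}
For a polynomial $u$, let $\partial u(x,y)=\frac{u(x)-u(y)}{x-y}$. The second
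equation of \eqref{G} says that
$\mu_{j+2}=(j+1)\mu_j+n\sum_{i=0}^j\mu_i\mu_{j-i}$. This and the Catalan
recurrence can be written as
$$4\ell(xu)=\tfrac1n\ell(u')+(\ell\otimes\ell)(\partial u),\qquad
4\ell_\infty(xu)=(\ell_\infty\otimes\ell_\infty)(\partial u).$$
Put $\eta=n(\ell-\ell_\infty)$ and
$\mathcal Ku(x)=4xu(x)-2\ell_\infty(\partial u(x,\cdot))$. Subtracting gives
\begin{equation}\label{eta}
\eta(\mathcal Ku)=\ell_\infty(u')+\tfrac1n\eta(u')
+\tfrac1n(\eta\otimes\eta)(\partial u).
\end{equation}
We prove $|\eta(q)|\le2\|q\|$ by induction on $m$. For $m\le1$ we have
$\eta(q)=0$.

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds.
From $\ell_\infty(\partial U_j(x,\cdot))=2U_{j-1}(x)$ it follows that
$\mathcal KU_{j-1}=4T_j$. Given $q=\sum_{j=0}^ma_jT_j$, take
$u=\frac14\sum_{j=1}^ma_jU_{j-1}$, so that $\eta(\mathcal Ku)=\eta(q)$.
Integration by parts shows that $\ell_\infty(U_{j-1}')$ is $2$ for even $j\ge2$
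and $0$ for odd $j$. Thus
$$|\ell_\infty(u')|=\Big|\frac{q(1)+q(-1)}4-\frac{a_0}2\Big|\le\|q\|.$$
The function $4u(\cos\psi)\sin\psi=\sum a_j\sin j\psi$ is the conjugate of
$q(\cos\psi)$. By Szeg\H{o}'s inequality \cite[Chapter X]{Zy}, its derivative is
bounded by $m\|q\|$. It vanishes at $0$ and $\pi$, so
$\|u\|\le\frac\pi8m\|q\|$. Markov's inequality now gives
$\|u'\|\le\frac12m^3\|q\|$, and $|\partial u|$ has the same bound on $[-1,1]^2$.
Both $u'$ and $\partial u$ have degree at most $m-2$ in each variable. Applying
the induction hypothesis in \eqref{eta}, once for each variable, we obtain
$$|\eta(q)|\le\Big(1+\frac{2+4}{n}\cdot\frac{m^3}2\Big)\|q\|\le2\|q\|.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{low}]
Discarding coordinates shows that $\delta_k(n)$ is nondecreasing in $k$ and
$M_k(n)$ is nonincreasing. It is thus enough to give a construction for $k=3$
and an obstruction for $k=1$.

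\smallskip

\emph{The construction.} Let $m=\lfloor c_0n^{1/3}\rfloor$, where $c_0$ is a
small absolute constant, and let $\Pi:\Sp^3\to\R^3$ drop the last coordinate. We
claim that for every polynomial $P$ on $\R^3$ of degree at most $m$,
\begin{equation}\label{L1}
\Big|L(P)-\int P\circ\Pi\,d\sigma\Big|\le\frac{Cm^3}n\int|P\circ\Pi|\,d\sigma.
\end{equation}
Averaging $P$ over rotations preserves the left side and does not increase the
right side. So assume that $P(x)=p(|x|)$ for an even polynomial $p$. The
$2j$-th moment of a coordinate on $\Sp^2$ is $1/(2j+1)$, and a coordinate on
$\Sp^3$ has the semicircle law. Hence, with $q(x)=(xp(x))'$,
$$L(P)=\ell(q),\qquad\int P\circ\Pi\,d\sigma=\ell_\infty(q).$$
Let $v(x)=x^2p(x)$. Then
$$q(x)=\frac{v'(x)}x-\frac{v(x)}{x^2}=\int_0^1s\,v''(sx)\,ds.$$
For $\frac12\le|x|\le1$ apply Markov's inequality to the first expression, and
for $|x|\le\frac12$ apply Bernstein's inequality twice to the second. This gives
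$\|q\|\le Cm^2\|v\|$. Now $v(\cos\psi)$ is a trigonometric polynomial of degree
at most $m+2$, and $|\Pi|$ has density $\frac4\pi s^2(1-s^2)^{-1/2}$ on $[0,1]$
under $\sigma$. Bounding each Fourier coefficient by the $L_1$ norm,
$$\|v\|\le Cm\int_0^\pi|v(\cos\psi)|\,d\psi\le Cm\int|P\circ\Pi|\,d\sigma.$$
Together with Lemma \ref{loop}, this proves \eqref{L1}.

For small $c_0$, the constant $Cm^3/n$ in \eqref{L1} is at most $\frac12$. By
the Hahn--Banach theorem in $L_1(\sigma)$, there is then a function
$W:\Sp^3\to[\frac12,\frac32]$ such that $L(P)=\int(P\circ\Pi)W\,d\sigma$
whenever $\deg P\le m$. Taking $P=1$ shows that $\int W\,d\sigma=1$. We may also
assume that $n\ge K_3m^3$. Take the points $y_1,\ldots,y_n$ given by Theorem
\ref{design} and set $x_r=\Pi y_r$. Then $|x_r|\le1$ and $\Err$ vanishes up to
degree $m$. The $x_r$ are therefore the nodes of an admissible system, and
$M_3(n)\ge m$. Lemma \ref{momtv}(1) gives
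$\delta_3(n)\le\exp(-cn^{1/3}\log n)$.

\smallskip

\emph{The obstruction.} Let $x_1,\ldots,x_n\in\R$ be the nodes of any admissible
vector, and let $J=\lceil3n^{1/3}\rceil$. We will find a polynomial $P$ of
degree at most $6J$, with coefficients bounded by $C^J$, such that
$|\Err(P)|\ge1$.

Suppose first that some node is at least $\beta_J$. For $x\ge\beta_J$, put
$e_j=\beta_j(\pi_j(x)-\pi_{j-1}(x))$. Then $e_0=1$, and by \eqref{rec},
$$e_{j+1}=e_j+(2x-\beta_j-\beta_{j+1})\pi_j(x).$$
Since $\beta_J\le2$, induction gives $e_j\ge1$ and $\pi_j(x)\ge(j+1)/2$ for
$j\le J$. Let
$$Q=\sum_{j=0}^{J-1}(j+1)\pi_j,\qquad s=\ell(Q^2)=\sum_{j=1}^Jj^2\ge9n.$$
Then $Q\ge s/2$ on $[\beta_J,\infty)$, so $P=Q^2$ satisfies
$\Err(P)\ge s^2/4-ns\ge1$.

Suppose instead that every node is less than $\beta_J$. Let
$$Q=\sum_{j=1}^{J-1}\sin(\pi j/J)\,\pi_{2J+j},\qquad P=(x-\beta_J)Q^2.$$
Then $\ell(Q^2)=J/2$, and by \eqref{rec},
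$$\ell(xQ^2)=\sum_{j=1}^{J-2}\beta_{2J+j+1}\sin\frac{\pi j}J\sin\frac{\pi(j+1)}J
\ge\frac J2\,\beta_{2J}\cos\frac\pi J.$$
For large $n$, we have $\beta_{2J}-\beta_J\ge J/(3n)\ge9/J^2$ and
$\beta_{2J}(1-\cos(\pi/J))\le5/J^2$. Thus $\ell(P)\ge2/J$. Since $P\le0$ at
every node, $\Err(P)\le-2n/J\le-1$.

By \eqref{rec}, the absolute values of the coefficients of $\pi_j$ sum to at
most $3^j$, so in both cases $P$ is as required. It follows that
$|\Err(x^j)|\ge C^{-J}$ for some $1\le j\le6J$. In particular $M_1(n)<6J$. By
\eqref{err}, $B_{6J}\ge C^{-J}n^{-3J}$, and Lemma \ref{newton} gives
$$d_{TV}(S_n,Z)\ge\frac{(12^{-6J}B_{6J})^2}{4(12J+1)!}
\ge\exp\big(-Cn^{1/3}\log n\big).$$
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \ref{four}]
Let $k=4$ and $w(x)=1-|x|^2$. In this dimension
$L(|x|^{2j})=\ell(x^{2j})/\ell_\infty(x^{2j})$. By \eqref{mu},
$n(L(|x|^{2j})-1)$ tends to $1,\frac52,\frac{22}5,\frac{93}{14}$ for
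$j=1,2,3,4$ respectively. Expanding the powers of $w$,
\begin{equation}\label{w}
nL(w)=-1,\qquad nL(w^2)\to\frac12,\qquad nL(w^3)\to\frac1{10},\qquad
nL(w^4)\to\frac3{70}.
\end{equation}

\emph{The obstruction.} We show that there is no sequence of configurations,
with $n\to\infty$, along which
\begin{equation}\label{eight}
\Err(P)\to0\quad\text{for every polynomial $P$ of degree at most }8.
\end{equation}
This implies $M_4(n)\le7$ for large $n$. It also implies
$\delta_4(n)\ge cn^{-4}$: if $n^4d_{TV}(S_n,Z)\to0$ along a sequence, then
Lemma \ref{tvmom} and \eqref{err} give \eqref{eight}.

Suppose that \eqref{eight} holds. Since
$\sum_rw(x_r)^3\le\max_rw(x_r)\sum_rw(x_r)^2$, it follows from \eqref{w} that
$\liminf\max_rw(x_r)\ge\frac15$. Along a subsequence, a node attaining the
maximum converges to a point $z$ of the unit ball with $t:=w(z)\ge\frac15$.

Let $V$ consist of the first four coordinates of a uniform point of $\Sp^4$. Then
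$w(V)$ is the square of the fifth coordinate, so $\E w(V)=\frac15$ and
$\E w(V)^2=\frac3{35}$. By \eqref{w},
$$nL(w^2P)\to\tfrac12\E P(V)$$
for $P=1,w,w^2$. By rotation invariance, the same holds for every $P$ of degree
at most $4$. If $Q$ is quadratic, applying \eqref{eight} to the nonnegative
polynomial $w^2Q^2$ and keeping only one node therefore gives
\begin{equation}\label{atom}
t^2Q(z)^2\le\tfrac12\E Q(V)^2.
\end{equation}
Choose
$$Q(x)=1+5\inprod zx+\frac{35}2\Big(\inprod zx^2+t\,w(x)-\frac15\Big),$$
which is the reproducing kernel at $z$ for quadratic polynomials under the law
of $V$. On $\Sp^4$, the squares of the coordinates have variance $\frac8{175}$
and pairwise covariance $-\frac2{175}$. Using this and $|z|^2=1-t$, one finds
$$Q(z)=\E Q(V)^2=20-40t+35t^2>0.$$
Thus \eqref{atom} says that $t^2(20-40t+35t^2)\le\frac12$. The left side has
derivative $20t(2-6t+7t^2)$, which is positive for $t>0$, and its value at
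$t=\frac15$ is $\frac{67}{125}>\frac12$. This is a contradiction.

\smallskip

\emph{The construction.} We place $N_0=8$ nodes on one sphere, and divide the
other $N=n-8$ between two spheres, with $N_1=\lfloor N/2\rfloor$ and
$N_2=N-N_1$. The radii $\rho_i=\sqrt{1-w_i}$ are chosen so that
\begin{equation}\label{radial}
8w_0^j+N_1w_1^j+N_2w_2^j=nL(w^j),\qquad j=1,2,3.
\end{equation}
To do this, let $w_0\in[0.2,0.24]$ and define $\bar w$ and $s>0$ by
$$\bar w=\frac{-1-8w_0}N,\qquad s^2=\frac{nL(w^2)-8w_0^2}N-\bar w^2.$$
Since $8(0.24)^2<\frac12$, the expression for $s^2$ is positive and of order
$1/n$, uniformly in $w_0$. The values
$$w_1=\bar w+s\sqrt{N_2/N_1},\qquad w_2=\bar w-s\sqrt{N_1/N_2}$$
satisfy \eqref{radial} for $j=1,2$, and $N_1w_1^3+N_2w_2^3=O(n^{-1/2})$. Because
$8(0.2)^3<\frac1{10}<8(0.24)^3$, the intermediate value theorem provides a $w_0$
for which the third equation holds as well. Note that $w_1,w_2=O(n^{-1/2})$ and
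$w_1-w_2\ge cn^{-1/2}$.

For $1\le l\le9$, put $a_{0,l}=1$ and
$$a_{1,l}=-\Big(\frac{\rho_0}{\rho_1}\Big)^l\frac{w_0-w_2}{w_1-w_2},\qquad
a_{2,l}=-\Big(\frac{\rho_0}{\rho_2}\Big)^l\frac{w_1-w_0}{w_1-w_2}.$$
These numbers are $O(\sqrt n)$, and
\begin{equation}\label{cancel}
\sum_{i=0}^2a_{i,l}\rho_i^lw_i^j=
\begin{cases}0,&j=0,1,\\O(1),&j\ge2.\end{cases}
\end{equation}
Let $\Omega_0\subset\Sp^3$ consist of the four coordinate vectors and their
negatives. Let $R_l$ be the reproducing kernel in $L_2(\sigma)$ for the
spherical harmonics of degree $l$. For $i=1,2$, the weight
$$W_i(y)=1+\frac1{N_i}\sum_{l=1}^9a_{i,l}\sum_{e\in\Omega_0}R_l(y,e)$$
has integral one and is uniformly $1+O(n^{-1/2})$. Theorem \ref{design} gives a
family $\Omega_i$ of $N_i$ points of $\Sp^3$ such that
$$\sum_{y\in\Omega_i}\Psi(y)=a_{i,l}\sum_{e\in\Omega_0}\Psi(e)$$
for every homogeneous harmonic polynomial $\Psi$ of degree $1\le l\le9$. Take as
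nodes the $n$ points $\rho_iy$ with $y\in\Omega_i$ and $i=0,1,2$.

The polynomials of degree at most $m$ are spanned by the products $w^j\Psi$,
where $\Psi$ is homogeneous harmonic of degree $l$ and $2j+l\le m$. For $l=0$,
\eqref{radial} gives $\Err(w^j)=0$ for $j\le3$, while $\Err(w^4)=O(1)$ by
\eqref{w}. For $1\le l\le9$, rotation invariance gives $L(w^j\Psi)=0$, and so
$$\Err(w^j\Psi)=\Big(\sum_{i=0}^2a_{i,l}\rho_i^lw_i^j\Big)
\sum_{e\in\Omega_0}\Psi(e).$$
By \eqref{cancel}, this is $O(1)$ and vanishes for $j\le1$. It also vanishes for
$l\le3$, since the sum over $\Omega_0$ is zero by symmetry for odd $l$ and by
harmonicity for $l=2$. If $2j+l\le7$, then $j\le1$ or $l\le3$. Hence $\Err$
vanishes up to degree $7$, so the system is admissible and $M_4(n)\ge7$.

Moreover, $\Err(\inprod\omega\cdot^j)=O(1)$ for $j=8,9$. For $10\le j\le24$ it
is $O(n)$, since $|x_r|\le2$. By \eqref{err}, $B_{24}=O(n^{-4})$. Lemma
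\ref{newton} then shows that $\E H_\alpha(S_n)=O(n^{-4})$ for
$1\le|\alpha|\le24$, and so $\|f_{24}-\varphi\|_1=O(n^{-4})$. Finally,
$\|f-f_{24}\|_1=O(n^{-4})$ by Lemma \ref{momtv}(2).
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \ref{high}]
For an admissible system, let $\bar\kappa$ be the average of $\E Y^4-3$ over
$\omega\in\Sp^{k-1}$. Here $Y=\inprod\theta X$ with
$\theta^r=2\inprod\omega{x_r}/\sqrt{n+1}$. Since $\sum_r|x_r|^2=k(n+1)/4$, the
Cauchy--Schwarz inequality gives
$$\int\|\theta\|_4^4\,d\sigma(\omega)
=\frac{16}{(n+1)^2}\,\frac3{k(k+2)}\sum_r|x_r|^4\ge\frac{3k}{(k+2)n},$$
with equality when all nodes have the same length. By \eqref{kurt},
$$\bar\kappa\ge\kappa_n:=\frac{6(n+1)}{(n+2)(n+3)}
\Big(\frac{3k}{k+2}-\frac{2n+3}{n+1}\Big),\qquad
n\kappa_n\to\frac{6(k-4)}{k+2}>0.$$
In particular, $M_k(n)\le3$ for large $n$.

For the upper bound, apply Theorem \ref{design} on $\Sp^{k-1}$ with $W=1$, $m=4$
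and $N=n$, and multiply the points by $\sqrt{k(n+1)/(4n)}$. These are the nodes
of an admissible system for which $\E Y^3=0$ and $\E Y^4-3=\kappa_n$ for every
$\omega$. Thus $M_k(n)\ge3$, and
$f_4=\varphi+\frac{\kappa_n}{24}\Delta^2\varphi$, where $\Delta$ is the
Laplacian. The two bounds of Lemma \ref{momtv}(2), with $m=2k+5$, give
$\|f-f_4\|_1=O(n^{-5/4})$. Hence
\begin{equation}\label{limit}
n\,d_{TV}(S_n,Z)\to\frac{k-4}{8(k+2)}\|\Delta^2\varphi\|_1.
\end{equation}
This is the constant in the theorem, because
$\Delta^2\varphi(y)=\big(|y|^4-2(k+2)|y|^2+k(k+2)\big)\varphi(y)$.

For the lower bound, it is enough to consider sequences of admissible systems
with $d_{TV}(S_n,Z)=O(1/n)$. Lemma \ref{tvmom} shows that $p_3$, $p_4$ and
$\bar\kappa$ are then $O(1/n)$, so Lemma \ref{disc} applies with
$\tau=Cn^{-1/4}$. Every such sequence has a subsequence along which
$n\bar\kappa$ converges to some $\kappa\ge6(k-4)/(k+2)$. Let $\bar f$ be the
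average of $f$ over the orthogonal group. The cubic term of $g$ is odd in
$\omega$, so for fixed $\xi$ the Fourier transform of $n(\bar f-\varphi)$ is
$$e^{-|\xi|^2/2}\Big(\frac{n\bar\kappa}{24}|\xi|^4+O(n^{-1/4})\Big).$$
These transforms are uniformly bounded by $2n\,d_{TV}(S_n,Z)$. By dominated
convergence, $n\int u(\bar f-\varphi)\to\frac\kappa{24}\int u\,\Delta^2\varphi$
for every $u\in C_c^\infty(\R^k)$. Taking the supremum over $|u|\le1$ gives,
along the subsequence,
$$\liminf n\,d_{TV}(S_n,Z)\ge\liminf\frac n2\|\bar f-\varphi\|_1
\ge\frac\kappa{48}\|\Delta^2\varphi\|_1
\ge\frac{k-4}{8(k+2)}\|\Delta^2\varphi\|_1.$$
Together with \eqref{limit}, this proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} R. Askey and J. Wimp. Associated Laguerre and Hermite polynomials.
\emph{Proc. Roy. Soc. Edinburgh Sect. A} 96, 1984.

\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. Normal
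approximation for weighted sums under a second-order correlation condition.
\emph{Ann. Probab.} 48, 2020.

\bibitem{BRV} A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic
bounds for spherical designs. \emph{Ann. of Math.} 178, 2013. arXiv:1009.4407.

\bibitem{BV} U. Brehm and J. Voigt. Asymptotics of cross sections for convex
bodies. \emph{Beitr\"age Algebra Geom.} 41, 2000.

\bibitem{CR} D. M. Cifarelli and E. Regazzini. Distribution functions of means
of a Dirichlet process. \emph{Ann. Statist.} 18, 1990.

\bibitem{CS} H. B. Curry and I. J. Schoenberg. On P\'olya frequency functions
IV: the fundamental spline functions and their limits. \emph{J. Analyse Math.}
17, 1966.

\bibitem{DF} F. Dai and H. Feng. Chebyshev-type cubature formulas for doubling
weights on spheres, balls and simplexes. \emph{Trans. Amer. Math. Soc.} 372,
2019. arXiv:1705.04864.

\bibitem{Hu} X. Hu. The optimal rate in the averaged random-marginal central
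limit theorem for log-concave measures. arXiv:2608.01081, 2026.

\bibitem{J} K. Johansson. On fluctuations of eigenvalues of random Hermitian
matrices. \emph{Duke Math. J.} 91, 1998.

\bibitem{Ke} S. Kerov. Interlacing measures. In \emph{Kirillov's Seminar on
Representation Theory}, Amer. Math. Soc. Transl. Ser. 2, vol. 181, 1998.

\bibitem{KS} B. Klartag and S. Sodin. Variations on the Berry--Esseen theorem.
\emph{Theory Probab. Appl.} 56, 2012. arXiv:1002.3970.

\bibitem{Ku} A. B. J. Kuijlaars. The minimal number of nodes in Chebyshev type
quadrature formulas. \emph{Indag. Math. (N.S.)} 4, 1993.

\bibitem{M} E. Meckes. Two multivariate central limit theorems. arXiv preprint,
June 2007.

\bibitem{MM} E. S. Meckes and M. W. Meckes. The central limit problem for random
vectors with symmetries. \emph{J. Theoret. Probab.} 20, 2007.
arXiv:math/0505618.

\bibitem{Zy} A. Zygmund. \emph{Trigonometric Series}, vol. II, second edition.
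Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
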